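# On the Dynamics of Regularized Learning Rules That Are Not Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning rules, including Contrastive Divergence (CD), are not gradients. Sutskever and Tieleman (2010) used this fact to build a nonconvex regularizer under which CD cycles in one two-parameter Restricted Boltzmann Machine (RBM).

We show that their example reflects a general law. Take any smooth non-gradient update with at least $2p+1$ parameters and any smooth flow on a closed $p$-manifold. Then some regularizer makes almost every trajectory approach an invariant manifold carrying an arbitrarily accurate copy of that flow. If the update is analytic and has $4p+1$ expanding directions at one point, the regularizer can be strongly convex. For bounded smooth updates we obtain a classification: unless the update is a gradient or is monotone, sufficiently many copies of it, coupled by a suitable Gaussian prior, reproduce any flow in this sense. For CD no copies are needed. For every training set and every chain length, a sufficiently wide binary RBM reproduces any flow under a Gaussian prior with suitably chosen mean and covariance.

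## 1 INTRODUCTION

Contrastive Divergence (Hinton, 2002) replaces an intractable gradient by a cheap update that is not the gradient of anything (Tieleman, 2007; Sutskever and Tieleman, 2010). Temporal-difference learning generally has the same defect. Such updates are nevertheless treated as if they were gradients. In particular, priors and auxiliary objectives are added to them freely.

Two classical arguments justify adding a strongly convex regularizer to an update. If the update is a gradient, the sum has an objective function. If the update is monotone, the sum is a contraction. It is natural to hope for a third argument, covering updates like CD that are in some sense close to gradients. The cycling example of Sutskever and Tieleman leaves room for this hope, since it concerns one training point, one tiny model and a regularizer that is far from convex.

We show that no third argument of the same scope exists. Say informally that a system *realizes* a flow if almost all of its trajectories approach an invariant manifold on which it reproduces that flow to a prescribed accuracy. Our results are as follows.

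- Every smooth non-gradient update with at least $2p+1$ parameters realizes every $p$-dimensional flow under some regularizer, however small its curl is. For analytic updates with $4p+1$ expanding directions, the regularizer can be strongly convex (Theorem 1).
- Both classical arguments survive when several copies of a learner share one prior. Among bounded smooth updates, gradient and monotone ones are the only ones that always approach fixed points in this setting. Enough copies of any other realize any flow under some Gaussian prior (Theorem 2).
- For every training set and every $k$, $\mathrm{CD}_k$ in a sufficiently wide RBM realizes any flow under some Gaussian prior (Theorem 3). For a suitable prior, stochastic CD with standard decreasing learning rates fails to converge with probability one, from every initialization (Corollary 1).

All these regularizers are tailored to the update and the flow. The Gaussian priors are in general neither isotropic nor centered at zero.

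## 2 RELATED WORK

Yuille (2004) gave sufficient conditions for CD to converge. Jiang et al. (2018) and Glaser et al. (2024) proved consistency and rates for exponential families under mixing assumptions, in settings without hidden units. The closest negative result is that of Sutskever and Tieleman (2010). We take from it the idea of penalizing departures from a submanifold and letting the curl drive the motion along it.

For temporal-difference learning, Tsitsiklis and Van Roy (1997) built a divergent nonlinear approximator. Brandfonbrener and Bruna (2020) extended their example to irreversible chains, and Manek and Kolter (2022) showed that regularization can itself cause divergence. Letcher (2021) constructed a game on which no reasonable algorithm converges, and Ninou et al. (2025) observed chaotic learning under large curl terms.

Universality theorems are known for particular families, such as potential wells (Tao, 2017) and replicator dynamics (Andrade et al., 2021). Fiedler and Poláčik (1990) obtained complicated dynamics from a single nonlocal term in a scalar parabolic equation. In those works the system is designed to fit the flow. Here the update is arbitrary and given, and only the regularizer is designed.

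Our proofs borrow the derivative embedding of Takens (1981), stabilization by a weighted Gramian (Komornik, 1997), the usual rescaling at a nilpotent singularity (e.g., Ibáñez and Rodríguez, 2005), and the duality argument of Hornik (1991).

## 3 PRELIMINARIES

### 3.1 UPDATES AND REGULARIZERS

An *update* is a smooth map $U:\mathbb R^d\to\mathbb R^d$, and a *regularizer* is a smooth function $R$. In the limit of small learning rates, the parameters follow

$$\dot\theta=U(\theta)-\nabla R(\theta).\tag{1}$$

A *Gaussian prior* is a quadratic polynomial $R$ with positive definite Hessian.

The update is a gradient exactly when its Jacobian $DU$ is symmetric everywhere. Its *index*, or number of expanding directions, is the largest dimension of a subspace on which $v\mapsto v^\top DU(\theta)v$ is positive definite for some $\theta$. It is *monotone* if its index is zero, or equivalently if $(U(\theta)-U(\theta'))\cdot(\theta-\theta')\le0$ always.

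### 3.2 REALIZING A FLOW

Throughout, we fix a *target*. It consists of a closed smooth manifold $M$ of dimension $p\ge1$, a smooth vector field $X$ on $M$, an integer $r\ge1$ and a tolerance $\varepsilon>0$.

A closed invariant manifold is *normally attracting* if the following holds for some $C$, $a\ge0$ and $\beta>(r+1)a$. The linearized flow has norm at most $Ce^{a|t|}$ on the tangent bundle for all $t$, and at most $Ce^{-\beta t}$ on the normal (quotient) bundle for $t\ge0$.

A field $V$ is *inward beyond $\rho$* if $x\cdot V(x)<0$ whenever $|x|\ge\rho$. For such a field, $\mathrm{CR}(V)$ denotes its chain recurrent set in the ball of radius $\rho$. This is the set of points lying on periodic pseudo-orbits with arbitrarily small jumps.

**Definition 1.** A vector field $V$ *realizes the target* if:

1. It has a normally attracting invariant manifold $M'=\iota(M)$, where $\iota$ is a $C^{r+1}$ embedding and $\|c\,\iota^*V-X\|_{C^r}<\varepsilon$ for some constant $c>0$.
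2. For some choice of origin, it is inward beyond some radius.
3. $\mathrm{CR}(V)\subset M'\cup Z$, where $Z$ is a finite set of hyperbolic fixed points outside $M'$, each with an unstable direction.

Every forward trajectory of such a field is bounded, and its limit set is a connected subset of $\mathrm{CR}(V)$. The stable manifolds of the points of $Z$ are null sets, so *almost every trajectory approaches $M'$*. If $X$ is structurally stable and $\varepsilon$ is small, the flow on $M'$ is orbit equivalent to that of $X$. Targets thus include any number of attracting cycles and, for $p=3$, chaotic Anosov flows. The definition is unaffected by similarities of space and constant rescalings of time.

### 3.3 PERTURBATIONS AND SLICES

We use three standard facts.

**(F1)** A normally attracting manifold persists under $C^{r+1}$-small perturbations of the field. The new manifold is $C^{r+1}$-close to the old one, is normally attracting, and contains every complete orbit that stays in a fixed neighborhood (Fenichel, 1971; Hirsch et al., 1977). Hyperbolic fixed points persist and remain isolated in the same way.

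**(F2)** Consider a smooth system $\dot x=F(x,z)$, $\dot z=G(x,z)-Kz$. Over any closed ball in $x$, for large $K$, it has a locally invariant graph $z=\gamma_K(x)$, with $\gamma_K\to0$ in $C^{r+1}$. The graph attracts at rate at least $K/2$, and it contains every complete orbit that stays over the ball in a fixed neighborhood of $\{z=0\}$ (Fenichel, 1979).

**(F3)** The set $\mathrm{CR}(V)$ is compact and invariant, and the flow restricted to it is chain recurrent. It is upper semicontinuous under uniform perturbations of $V$ on the ball. For a gradient field with finitely many critical values, it is the critical set (Conley, 1978; Benaïm, 1999).

**Lemma 1.** *Suppose that $V$ realizes the target, that $V_i\to V$ in $C^{r+1}$ on compact sets, and that $V$ and all $V_i$ are inward beyond a common radius. Then $V_i$ realizes the target for large $i$.*

*Proof.* Condition 1 follows from (F1). By (F3), $\mathrm{CR}(V_i)$ eventually lies in the union of small disjoint neighborhoods of $M'$ and of the points of $Z$. It is invariant, so by (F1) it lies in the continuations of these sets. ∎

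This argument uses the fields only on a ball whose boundary they cross inward. The next lemma lets us work on an affine slice of parameter space.

**Lemma 2.** *Let $U$ be bounded or linear, and let $L$ be a $d\times q$ matrix with $L^\top L=\kappa I$, $\kappa>0$. Suppose that*

$$V(x)=L^\top U(\theta_0+Lx)-\nabla R_1(x)$$

*realizes the target and satisfies $x\cdot V(x)\le C-\mu|x|^2$ with $\mu>0$. For $z$ orthogonal to the range of $L$, put $R(\theta_0+Lx+z)=R_1(x)+K|z|^2/2$. Then $U-\nabla R$ realizes the target for large $K$.*

*Proof.* Rescale $x$ so that $\kappa=1$. In the coordinates $(x,z)$, equation (1) has the form in (F2), with $F(x,0)=V(x)$. Since $U$ is bounded or linear,

$$x\cdot\dot x+z\cdot\dot z\le C'(1+|z|)(1+|x|+|z|)-\mu|x|^2-K|z|^2 .$$

For large $K$, the field is therefore inward beyond a radius independent of $K$. Every compact invariant set lies in the corresponding ball and satisfies $|z|=O(1/K)$. Hence it lies on the graph of $\gamma_K$, taken over a larger ball.

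The field on this graph converges to $V$ in $C^{r+1}$, so Lemma 1 applies to it. The remaining directions contract at rate at least $K/2$, which preserves normal attraction and hyperbolicity. By (F3), the chain recurrent set of the full system lies in that of the field on the graph. ∎

If $R_1$ is strongly convex, or is a Gaussian prior, then so is $R$.

## 4 NON-GRADIENT UPDATES WITH ENOUGH PARAMETERS REALIZE ANY FLOW

**Theorem 1.** *Let $U$ be an update on $\mathbb R^d$ that is not a gradient.*

*(a) If $d\ge2p+1$, then $U-\nabla R$ realizes the target for some regularizer $R$.*

*(b) If $U$ is real analytic and has index at least $4p+1$, then $R$ can be chosen strongly convex.*

Neither bound depends on $X$, $r$ or $\varepsilon$. The bound in (a) cannot in general be lowered by more than one, because $\mathbb{RP}^p$ does not embed in $\mathbb R^{2p-1}$ when $p$ is a power of two.

### 4.1 LINEAR UPDATES

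Most of the work lies in the linear case.

**Proposition 1.** *Let $A$ be a nonsymmetric $q\times q$ matrix, with $q\ge2p+1$. For every sufficiently large $\lambda$ there is a smooth, compactly supported $g$ such that $Ax-\lambda x+\nabla g(x)$ realizes the target.*

*Proof.* We first place the flow inside a scalar differential equation. We then produce that equation from $A$ and a gradient, and finally make the attraction global.

**Step 1: a scalar equation.** Takens (1981, Theorem 3) showed that for generic pairs of a vector field $X$ and a function $h$ on $M$, the map $(h,Xh,\dots,X^{2p}h)$ is an embedding. After an arbitrarily small change of $X$, we may thus assume that $J=(h,Xh,\dots,X^{q-1}h)$ embeds $M$ in $\mathbb R^q$. Choose a smooth $f$ with $f\circ J=X^qh$. The field

$$Y_f(y)=(y_2,\dots,y_q,f(y))\tag{2}$$

is tangent to $J(M)$ and equals $J_*X$ there. We now modify $f$ off $J(M)$ to make this manifold normally attracting.

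Covectors $\pi$ annihilating its tangent spaces form the conormal bundle. They evolve by the adjoint equation

$$\dot\pi_j=-\pi_{j-1}-\pi_q\,\partial_jf,\qquad \pi_0=0.\tag{3}$$

Given $\beta>0$, put $w(t)=(1-t)e^{-2\beta t}$ and define a smooth quadratic form on this bundle by

$$Q(\pi)=\int_0^1w(t)\,\pi_q(t)^2\,dt,\qquad\pi(0)=\pi .$$

If $\pi_q$ vanishes on an interval, (3) forces $\pi_{q-1},\dots,\pi_1$ to vanish in turn. So $Q$ is positive definite. Since $w(0)=1$, $w(1)=0$ and $-w'\ge2\beta w$, solutions of (3) satisfy

$$\tfrac{d}{dt}Q(\pi)\ge2\beta Q(\pi)-\pi_q^2 .$$

Write $Q$ also for the associated bilinear form. Let $\omega$ be the conormal section defined by $Q(\pi,\omega)=-\pi_q$ for all conormal $\pi$. Add to $f$ a function that vanishes on $J(M)$ and has differential $\omega$ there. This leaves the flow on $J(M)$ unchanged and adds $-\pi_q\omega$ to (3). With $Q$ kept fixed, it adds $2\pi_q^2$ to $\frac d{dt}Q$.

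All conormal vectors now grow at rate at least $\beta$. By duality, normal vectors decay at that rate. For large $\beta$, $J(M)$ is normally attracting.

**Step 2: producing the scalar equation.** Choose an orthonormal basis in which $A_{j,j+1}\ne A_{j+1,j}$ for every $j<q$. Such a basis exists because each difference is an analytic function on the connected group $SO(q)$, and none vanishes identically.

Let $B$ be strictly upper triangular, with $B_{jl}=A_{jl}-A_{lj}$ for $j<l$. Then $A-B$ is symmetric. Put $s_1=1$ and $s_{j+1}=s_j/B_{j,j+1}$, and introduce coordinates $y$ by $x_j=\delta^{j-1}s_jy_j$. Choose $\Psi$ with $\partial_q\Psi=f$, and let

$$g_1(x)=-\tfrac12x^\top(A-B)x+\delta^{2q-1}s_q^2\,\Psi(y).$$

The equation $\dot x=Ax+\nabla g_1(x)$ becomes

$$\delta^{-1}\dot y_j=\sum_{l>j}\delta^{l-j-1}B_{jl}\frac{s_l}{s_j}\,y_l+\delta^{2(q-j)}\frac{s_q^2}{s_j^2}\,\partial_j\Psi(y).\tag{4}$$

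As $\delta\to0$, the right side converges to $Y_f$ with all derivatives on compact sets. Only the last component of $\nabla\Psi$ survives, and a single component of a gradient is unconstrained.

By (F1), for a small fixed $\delta$ the field $Ax+\nabla g_1$ has an invariant $C^{r+1}$ copy of $M$ satisfying the inequality in condition 1. Approximate this copy in $C^{r+1}$ by a smooth one, $M'$. The tangential component of the field along $M'$ still satisfies the inequality. Cancel the normal component by adding to $g_1$ a function that vanishes on $M'$ and has the appropriate normal derivative. Cutting off away from $M'$, we obtain a compactly supported $g_2$ such that $Ax+\nabla g_2$ is tangent to $M'$ and satisfies the inequality.

**Step 3: global attraction.** There is a smooth function $H$ on $\mathbb R^q$ with these properties:

- $H=\frac12\operatorname{dist}(\cdot,M')^2$ in a tube around $M'$;
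- $H=\frac12|x|^2$ outside a large ball;
- every critical point outside $M'$ is nondegenerate and is not a local minimum.

To obtain it, interpolate by a Morse function on the region between the tube and the sphere. Every component of this region meets the boundary of the tube. Under this condition, all local minima can be cancelled against critical points of Morse index one (Milnor, 1965, Theorem 8.1).

Set $V=Ax+\nabla g_2-\lambda\nabla H$. This field has the required form, and for $\lambda>\|A\|$ it is inward beyond a fixed radius. The last term leaves the flow on $M'$ unchanged and multiplies the normal linearized flow by $e^{-\lambda t}$. So condition 1 holds for large $\lambda$.

Since $V/\lambda\to-\nabla H$, (F3) puts $\mathrm{CR}(V)$ near the critical set of $H$. Near each isolated critical point, the only invariant set is a hyperbolic fixed point with an unstable direction. In the tube, tangency gives $|(Ax+\nabla g_2)\cdot\nabla H|\le CH$, so $\dot H\le(C-2\lambda)H$. Every invariant set in the tube therefore lies in $M'$. This proves condition 3. ∎

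### 4.2 CONVEX REGULARIZATION

The regularizer in Proposition 1 need not be convex. We repair this by moving to a slice on which the curl is tiny compared with the expansion.

**Proposition 2.** *Let $A$ be a nonsymmetric $d\times d$ matrix whose quadratic form is positive definite on a subspace of dimension $4p+1$. Then $A\theta-\nabla R_0(\theta)$ realizes the target for some strongly convex $R_0$.*

*Proof.* Let $q=2p+1$ and $\Omega=(A-A^\top)/2$. The positive subspace has dimension $2q-1$. We can choose $q$ orthonormal vectors in it that are pairwise $\Omega$-orthogonal, since each new vector has to satisfy at most $2q-2$ linear conditions. Let $L_0$ have these vectors as columns.

Some orthonormal $q$-frame $L_1$ has $L_1^\top\Omega L_1\ne0$. As $q<d$, there is a skew matrix $E$ with $L_1=e^EL_0$. Put $L_t=e^{tE}L_0$. The matrix $L_t^\top\Omega L_t$ is analytic in $t$ and vanishes at $t=0$, but not identically. Hence

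$$L_t^\top AL_t=S_t+t^a\big(\Omega_0+O(t)\big),$$

where $a\ge1$, $\Omega_0$ is skew and nonzero, and the symmetric part $S_t$ tends to a positive definite matrix $S_0$.

Apply Proposition 1 to $\Omega_0$ to get $\lambda$ and $g$. For $t>0$, set

$$R_1(x)=\tfrac12x^\top S_tx+t^a\big(\tfrac\lambda2|x|^2-g(x)\big).$$

The Hessian of $R_1$ tends uniformly to $S_0$, so $R_1$ is strongly convex for small $t$. Moreover,

$$L_t^\top AL_tx-\nabla R_1(x)=t^a\big[(\Omega_0+O(t))x-\lambda x+\nabla g(x)\big].$$

By Lemma 1 this field realizes the target for small $t$. Lemma 2 now supplies $R_0$. ∎

### 4.3 THE PROOF OF THEOREM 1

Choose $\theta_*$ at which $A=DU(\theta_*)$ is nonsymmetric. In case (b) such points are dense by analyticity, so we can also require a positive subspace of dimension $4p+1$. Proposition 1 or 2 gives $R_0$ such that $Ax-\nabla R_0$ realizes the target and is inward beyond some $\rho$.

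For $0<\eta\le1$, let

$$U_\eta(x)=\eta^{-1}\big(U(\theta_*+\eta x)-U(\theta_*)\big).$$

As $\eta\to0$, these fields converge to $Ax$ with all derivatives on compact sets. They are also bounded by one continuous function of $|x|$.

Choose a smooth convex radial function $R_2\ge0$ that vanishes for $|x|\le\rho$ and grows so fast that every $U_\eta-\nabla R_0-\nabla R_2$ is inward beyond $2\rho$. The limit $Ax-\nabla R_0-\nabla R_2$ still realizes the target. By Lemma 1, so does $U_\eta-\nabla R_0-\nabla R_2$ for small $\eta$. In the original coordinates this is equation (1) with

$$R(\theta)=U(\theta_*)\cdot\theta+\eta^2(R_0+R_2)\big((\theta-\theta_*)/\eta\big),$$

which is strongly convex whenever $R_0$ is. ∎

### 4.4 AN EXAMPLE

Hidden units readily supply the index needed in (b). Consider temporal-difference learning on finitely many states $s\in\mathbb R^n$, with transitions $s\to s'$, reward $\varrho$, discount $\gamma>0$ and value function $f(s)=\sum_{j=1}^ma_j\tanh(w_j\cdot s)$. The update is

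$$U=\mathbb E\big[(\varrho+\gamma f(s')-f(s))\nabla f(s)\big].$$

At the origin, its Jacobian has quadratic form $2\sum_j\delta a_j\,\delta w_j\cdot\mathbb E[\varrho s]$. So the index is at least $m$ if $\mathbb E[\varrho s]\ne0$. For small $w$, the asymmetry of the Jacobian in $(a_i,a_j)$ has leading term $\gamma\,w_i^\top\mathbb E[ss'^\top-s's^\top]w_j$. If $\mathbb E[ss'^\top]$ is also nonsymmetric, Theorem 1(b) therefore applies whenever $m\ge4p+1$.

## 5 THE UPDATES THAT TOLERATE SHARED PRIORS

Write $U^{\oplus N}(\theta_1,\dots,\theta_N)=(U(\theta_1),\dots,U(\theta_N))$. A regularizer on all $Nd$ parameters couples the copies, as a hierarchical prior does.

**Theorem 2.** *Let $U$ be an update.*

*(a) If $U$ is a gradient or is monotone, then for every $N$ and every strongly convex $R$, each bounded trajectory of $U^{\oplus N}-\nabla R$ approaches the set of fixed points.*

*(b) If $U$ is neither and is real analytic, then $U^{\oplus(4p+1)}-\nabla R$ realizes the target for some strongly convex $R$.*

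*(c) If $U$ is neither and is bounded, then $U^{\oplus N}-\nabla R$ realizes the target for some $N$ and some Gaussian prior $R$.*

Boundedness is the hypothesis under which Sutskever and Tieleman derived fixed points from Brouwer's theorem. Parts (a) and (c) determine exactly when learning is guaranteed to approach such points under every shared Gaussian prior.

Part (a) is classical. Both properties pass to $U^{\oplus N}$. For a gradient, LaSalle's principle applies. For a monotone update, strong convexity makes $|\dot\theta|$ decay exponentially. Part (b) follows from Theorem 1(b), because $U^{\oplus N}$ has index at least $N$. For (c), we let the copies compute the function $g$ of Proposition 1.

### 5.1 RIDGE FUNCTIONS

**Lemma 3.** *Let $u:\mathbb R\to\mathbb R$ be smooth, nonconstant, and bounded together with each derivative. Let $g$ be smooth and compactly supported on $\mathbb R^q$. There are finite sums*

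$$F_\nu(x)=\sum_iw_i\,\xi_i\,u(\xi_i\cdot x+\beta_i),\qquad w_i,\beta_i\in\mathbb R,\quad \xi_i\in\mathbb R^q,\tag{5}$$

*converging to $\nabla g$ in $C^{r+1}$ on compact sets, with $|F_\nu(x)|\le C+|x|/\nu$ for a constant $C$ independent of $\nu$.*

*Proof.* Riemann sums for the Fourier inversion integral approximate $\nabla g$ in $C^{r+1}$ on compact sets. They are uniformly bounded sums of the form (5), with $\sin$ in place of $u$. It thus suffices to approximate $\sin$ by linear combinations of the functions $u(as+b)$, $a\ne0$, in the norm

$$\max_{j\le r+1}\ \sup_s\frac{|f^{(j)}(s)|}{1+|s|}.$$

Work in the space of functions for which these ratios vanish at infinity. A continuous functional on it has the form $T(f)=\sum_j\int f^{(j)}d\mu_j$, with finite measures $\mu_j$. Suppose that $T$ annihilates every $u(as+b)$. Convolving $T$ with a Gaussian gives an integrable function $\tau$ with the same property.

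If an integrable function and a bounded function have zero convolution, the Fourier transform of the first vanishes on the support of the transform of the second (Rudin, 1991, Theorem 9.3). The support of $\hat u$ contains a nonzero point, since $u$ is bounded and nonconstant. Varying $a$ gives $\hat\tau=0$, and so $T(\sin)=0$. The Hahn–Banach theorem completes the proof. ∎

### 5.2 THE PROOF OF THEOREM 2(c)

We seek a field that realizes the target and has the form

$$\sum_iw_iL_i^\top U(\theta_i+L_ix)-Sx+s_0,\tag{6}$$

where the weights $w_i$ are positive rationals, $S$ is symmetric positive definite, and the *Gram matrix* $\sum_iw_iL_i^\top L_i$ is a positive multiple of $I$. This suffices. Multiplying by a common denominator makes the weights integers. We then place $w_i$ copies at $\theta_i+L_ix$ and apply Lemma 2.

Since $U$ is not monotone, there are a point $\theta^\circ$ and a unit vector $v$ such that the bounded function $u(s)=v\cdot U(\theta^\circ+sv)$ has $u'(0)>0$. Taking $L_i=v\xi^\top$ shows that $\xi\,u(\xi\cdot x+\beta)$ is a term of (6), with Gram matrix $\xi\xi^\top$.

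Let $\bar u(s)=\int\chi(b)u(s+b)\,db$, where $\chi$ is a smooth probability density supported in $[-1,1]$ and concentrated enough that $\bar u'(0)>0$. All derivatives of $\bar u$ are bounded. For now we allow such integrals in (6).

**Step 1: signed weights.** Let $q=2p+1$. Choose $\theta_*$ and a $d\times q$ matrix $L_0$ such that $A=L_0^\top DU(\theta_*)L_0$ is nonsymmetric. The fields

$$A_t(x)=t^{-1}L_0^\top\big(U(\theta_*+tL_0x)-U(\theta_*)\big)$$

converge locally to $Ax$ with all derivatives. Since $U$ is smooth and bounded, $|A_t(x)|\le\Lambda|x|$ with $\Lambda$ independent of $t$. Up to a constant, $A_t$ is a term of (6) with weight $t^{-2}$.

Apply Proposition 1 with $\lambda>\Lambda+1$, then Lemma 3 with $\bar u$, and then Lemma 1. This gives a field $A_t(x)+F(x)-\lambda x$ that realizes the target, where

$$F(x)=\sum_iw_i\,\xi_i\,\bar u(\xi_i\cdot x+\beta_i).$$

It remains to correct the signs of the weights and the Gram matrix.

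**Step 2: padding.** Suppose that $V$ realizes the target and equals a bounded field minus $Sx$, with $S\succeq\lambda I$. Given a positive semidefinite matrix $\Gamma=\sum_j\zeta_j\zeta_j^\top$, choose $b$ so that

$$\bar u'(b)\ge\tfrac12\sup\bar u',\qquad\big(\sup\bar u'-\bar u'(b)\big)\|\Gamma\|\le\lambda/2 .$$

For positive integers $\nu$, define

$$P_\nu(x)=\sum_j\nu\,\zeta_j\big[\bar u(b+\zeta_j\cdot x/\nu)-\bar u(b)\big]-\bar u'(b)\Gamma x .$$

Then $P_\nu\to0$ locally with all derivatives, and the mean value theorem gives $x\cdot P_\nu(x)\le\lambda|x|^2/2$. By Lemma 1, $V+P_\nu$ realizes the target for large $\nu$.

We call this operation *padding by $\Gamma$*. It adds terms of weight $\nu^2$, increases the Gram matrix by exactly $\Gamma$, and increases $S$ by $\bar u'(b)\Gamma$.

**Step 3: positive weights.** Let $\chi_0\ge0$ be smooth, compactly supported and equal to $1$ on $[-1,1]$. For $\ell\ge1$, put

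$$u_\ell(s)=\int\chi_0(b/\ell)\,u(s+b)\,db,\qquad E_\ell(x)=\|\chi\|_\infty\sum_i|w_i|\,\xi_i\,u_\ell(\xi_i\cdot x+\beta_i).$$

In $F+E_\ell$, the translates of $u$ appear with densities $w_i\chi(b)+|w_i|\|\chi\|_\infty\chi_0(b/\ell)$, which are nonnegative.

Integration by parts gives $\|u_\ell^{(j)}\|_\infty=O(\ell^{1-j})$. So the symmetric matrices $DE_\ell(x)$ have norm at most some $C_1$ independent of $x$ and $\ell$. Furthermore,

$$\tilde E_\ell(x)=E_\ell(x)-E_\ell(0)-DE_\ell(0)x$$

tends to zero locally with all derivatives, and $|\tilde E_\ell(x)|\le2C_1|x|$.

Pad the field of Step 1 by a multiple of $I$ large enough that $S\succeq(\lambda+2C_1)I$. Then add $\tilde E_\ell$. By Lemma 1, the result realizes the target for large $\ell$. All its weights are nonnegative, and its new matrix $S$ satisfies $S\succeq\lambda I$.

**Step 4: finitely many copies.** Approximate the integrals by finite sums and the weights by positive rationals. The approximating sums are uniformly bounded, so Lemma 1 applies. Next pad by a matrix that completes the Gram matrix to a multiple of $I$. Finally, replace the integrals in these last terms by finite convex combinations with rational coefficients. This leaves the Gram matrix unchanged, and Lemma 1 applies once more. The resulting field has the form (6). ∎

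## 6 APPLICATION TO RESTRICTED BOLTZMANN MACHINES

Consider an RBM with visible units $v\in\{0,1\}^n$, hidden units $h\in\{0,1\}^m$ and parameters $\theta=(b,c,W)$. Its distribution is proportional to $\exp(b\cdot v+c\cdot h+v^\top Wh)$. Let

$$f_\theta(v)=b\cdot v+\sum_j\log\big(1+e^{c_j+(W^\top v)_j}\big).$$

Let $D$ be the data distribution, and let $D^k_\theta$ be the distribution of $v$ after $k$ block Gibbs steps started from $D$. The expected $\mathrm{CD}_k$ update is

$$U(\theta)=\mathbb E_D[\nabla_\theta f_\theta(v)]-\mathbb E_{D_\theta^k}[\nabla_\theta f_\theta(v)].\tag{7}$$

Write $\sigma(s)=1/(1+e^{-s})$. The update is a polynomial in sigmoids of linear functions of $\theta$, so it is analytic, bounded and Lipschitz.

**Theorem 3.** *Let $n\ge1$, $k\ge1$ and $D$ be arbitrary.*

*(a) If $m\ge4p+1$, then $\mathrm{CD}_k$ realizes the target under some strongly convex regularizer.*

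*(b) There is an $m_0$, depending on $D$, $k$ and the target, such that for every $m\ge m_0$, $\mathrm{CD}_k$ realizes the target under every Gaussian prior in some nonempty open set.*

By (a), thirteen hidden units suffice for chaos on any training set. Under the same regularizers, the exact likelihood gradient always approaches its fixed points.

### 6.1 THE CURL AND THE INDEX OF CD

Consider the affine subspace on which all visible units but the first have zero weights and biases. Write $b$ for the bias of $v_1$ and $w_j$ for its weights. On this subspace, $f_\theta(v)$ is $v_1\phi$ plus a term independent of $v$, where

$$\phi=b+\sum_j\psi(c_j,w_j),\qquad\psi(c,w)=\int_0^w\sigma(c+s)\,ds .$$

The component of (7) along the subspace is therefore

$$\Delta\,\nabla\phi,\qquad\Delta=\bar v-\mathbb E_{D_\theta^k}[v_1],\qquad\bar v=\mathbb E_D[v_1].\tag{8}$$

The unit $v_1$ follows a two-state Markov chain with stationary mean $\sigma(\phi)$.

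Suppose first that only one hidden unit has a nonzero weight. Let $U_0=\Delta\nabla\phi$ be the resulting update in the three parameters $(b,c,w)$. The chain has second eigenvalue

$$\alpha=\big(\sigma(c+w)-\sigma(c)\big)\big(\sigma(b+w)-\sigma(b)\big),$$

so $\Delta=(\bar v-\sigma(\phi))(1-\alpha^k)$.

In the coordinates $(\phi,c,w)$, the form $\Delta\,d\phi$ is closed only if $\Delta$ does not depend on $w$. But $\alpha=0$ for $w=0$ and $\alpha>0$ otherwise, so $\Delta$ depends on $w$ whenever $\sigma(\phi)\ne\bar v$. Thus $U_0$ is not a gradient. Neither is $U$, since the component of a gradient along an affine subspace is a gradient.

Next set all $w_j=c_j=0$ and choose $b$ with $\Delta\ne0$. Restrict to directions with $\delta\phi=\delta b+\frac12\sum_j\delta w_j=0$. On these, the Jacobian of (8) has quadratic form

$$\frac\Delta4\sum_j\delta w_j\,(\delta w_j+2\,\delta c_j).$$

Take $\delta c_j=0$ if $\Delta>0$, and $\delta c_j=-\delta w_j$ if $\Delta<0$. This gives a positive subspace of dimension $m$. Theorem 3(a) now follows from Theorem 1(b). ∎

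### 6.2 THE PROOF OF THEOREM 3(b)

Many weakly connected hidden units act on $v_1$ as an additional bias. We use that bias to compute the function $g$ of Proposition 1.

**Step 1: a nonlinear bias.** By analyticity, there is a point $\theta_*\in\mathbb R^3$ at which $DU_0$ is nonsymmetric and $\Delta_*=\Delta(\theta_*)\ne0$. Let $q=2p+1$, let $L_0:\mathbb R^q\to\mathbb R^3$ select the first three coordinates, and put $A=L_0^\top DU_0(\theta_*)L_0$. Let $\Lambda$ be a Lipschitz constant for $U_0$.

Apply Proposition 1 with $\lambda>\Lambda+1$, Lemma 3 with $u=\sigma'$, and Lemma 1. We obtain a finite sum $G(x)=\sum_ig_i\,\sigma(\xi_i\cdot x+\beta_i)$ such that $Ax-\lambda x+\nabla G(x)$ realizes the target. With $e_b$ the unit vector of the visible bias, define

$$\Theta_t(x)=\theta_*+tL_0x+t^2\Delta_*^{-1}G(x)\,e_b,$$

$$V_t(x)=D\Theta_t(x)^\top U_0(\Theta_t(x))-tL_0^\top U_0(\theta_*)-t^2\lambda x.\tag{9}$$

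The $b$-component of $U_0$ is $\Delta$, so

$$t^{-2}V_t=L_0^\top\frac{U_0(\Theta_t)-U_0(\theta_*)}t+\frac{\Delta(\Theta_t)}{\Delta_*}\nabla G-\lambda x .$$

As $t\to0$, this converges locally with all derivatives to $Ax+\nabla G-\lambda x$. Since $G$, $\nabla G$ and $\Delta$ are bounded, its inner product with $x$ is at most $C|x|-(\lambda-\Lambda)|x|^2$ for all $t\le1$. By Lemma 1, $V_t$ realizes the target for some $t>0$, which we now fix. Put $a_i=t^2g_i/\Delta_*$.

**Step 2: implementing the bias.** For a positive integer $\nu$, define an affine slice $\theta_0+Lx$ inside the subspace of Section 6.1 as follows.

- The visible bias and the first hidden unit have $(b,c,w)=\theta_*+tL_0x$.
- For each $i$, there is a group of $\nu$ further hidden units, each with fixed weight $a_i/\nu$ and bias $c_i(x)=\xi_i\cdot x+\beta_i$.

By (8), $L^\top U(\theta_0+Lx)=\Delta_\nu(x)\nabla\phi_\nu(x)$, where $|\Delta_\nu|\le1$ and

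$$\phi_\nu=b+\psi(c,w)+\sum_ia_i\int_0^1\sigma\big(c_i(x)+sa_i/\nu\big)\,ds .$$

Thus $\phi_\nu\to\phi\circ\Theta_t$ with all derivatives, and the gradients $\nabla\phi_\nu$ are uniformly bounded.

Given $v_1$, the number of active units in group $i$ is binomial with parameters $\nu$ and $\sigma(c_i+a_iv_1/\nu)$. These counts are independent of each other and of the first hidden unit $h_1$. Given $v_1$ and $h_1$, the probability that the next value of $v_1$ is $1$ is therefore the multivariate Bernstein polynomial of degree $\nu$ of

$$z\mapsto\sigma\Big(b+wh_1+\sum_ia_iz_i\Big),$$

evaluated at $z_i=\sigma(c_i+a_iv_1/\nu)$.

Bernstein polynomials of a smooth function converge with all derivatives, locally uniformly in smooth parameters. The transition probabilities thus converge, locally with all derivatives in $x$, to those of the three-parameter machine at $\Theta_t(x)$. Since $\Delta_\nu$ is a fixed polynomial in these probabilities, $\Delta_\nu\to\Delta\circ\Theta_t$ in the same sense.

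The uniformly bounded fields $L^\top U(\theta_0+Lx)$ therefore converge to the first term of (9). By Lemma 1, for large $\nu$ the field

$$L^\top U(\theta_0+Lx)-tL_0^\top U_0(\theta_*)-t^2\lambda x\tag{10}$$

realizes the target.

**Step 3: the prior.** Choose $\kappa>\|L^\top L\|$. Add $q$ hidden units with zero weights whose biases are the coordinates of $(\kappa I-L^\top L)^{1/2}x$. They affect neither $\phi$ nor the chain, so (10) is unchanged, while the enlarged slice has $L^\top L=\kappa I$. Any further hidden units are given zero weights and biases.

Lemma 2 now provides a Gaussian prior under which $\mathrm{CD}_k$ realizes the target. Since $U$ is bounded, Lemma 1 shows that all nearby Gaussian priors do so too. ∎

### 6.3 LEARNING RATES AND SAMPLING NOISE

Let $T(v,h)=(v,h,vh^\top)$. Stochastic $\mathrm{CD}_k$ draws $v^0\sim D$, samples $h^0,v^1,\dots,v^k,h^k$ from the Gibbs chain, and sets

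$$\theta_{i+1}=\theta_i+\gamma_i\big[T(v^0,h^0)-T(v^k,h^k)-\nabla R(\theta_i)\big].\tag{11}$$

**Corollary 1.** *Let $X$ have no zeros, let $\varepsilon<\min|X|$, and take an RBM and a Gaussian prior from Theorem 3(b).*

*(a) For every sufficiently small constant learning rate, noiseless $\mathrm{CD}_k$ converges only from a null set of initial parameters.*

*(b) Let $\gamma_i=\gamma\, i^{-a}$, with $\gamma>0$ and $\frac12<a\le1$. From every initial point, with probability one, the sequence (11) approaches $M'$ and does not converge.*

*Proof.* The field $V=U-\nabla R$ has no zeros on $M'$, so its zeros are exactly the points of $Z$. It is Lipschitz. For small $\gamma$, the map $\theta\mapsto\theta+\gamma V(\theta)$ is thus a diffeomorphism whose fixed points are hyperbolic with an unstable direction. Their stable manifolds are null, which proves (a).

For (b), the iterates are bounded, because $T$ is bounded and $R$ is a positive definite quadratic. The noise terms are bounded martingale differences, $\sum\gamma_i=\infty$ and $\sum\gamma_i^2<\infty$. Under these conditions the limit set is almost surely connected, invariant and chain recurrent (Benaïm, 1999, Propositions 4.1 and 4.2, Theorem 5.7). So it is either a point of $Z$ or an invariant subset of $M'$, and in the latter case it is not a single point.

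Pemantle (1990, Theorem 1) shows that, for these learning rates and bounded noise, a linearly unstable zero is the limit with probability zero, provided the following holds. Near the zero, the expected positive part of the noise is bounded below in every unit direction $e$.

Given $(v^0,h^0)$, the pair $(v^k,h^k)$ has full support. The functions $1,v_i,h_j,v_ih_j$ are linearly independent, so $e\cdot T(v^k,h^k)$ is not constant. The expected positive part is therefore positive. It is continuous in $(\theta,e)$, and hence bounded below near each point of the finite set $Z$. ∎

## 7 DISCUSSION AND CONCLUSIONS

The mere fact that an update is not a gradient lets a regularizer impose, to any accuracy, any flow of dimension less than half the number of parameters. Convexity gives no protection to an analytic update with enough expanding directions. For CD in wide RBMs, even Gaussian priors give none, whatever the data and the chain length. The fixed points supplied by Brouwer's theorem are then present, but learning can miss them with probability one.

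These are worst-case statements. The invariant manifolds may be small, the motion on them may be slow, and the priors may be badly conditioned. We have not bounded $N$ in Theorem 2(c) or $m_0$ in Theorem 3(b), and we make no claim about isotropic weight decay centered at zero. What the results show is that no assumption on the data or on the number of Gibbs steps can make CD converge at all widths under all Gaussian priors.
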